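# Predicting the Risk Trajectories of Nonconvex SGD from a Vanishing Fraction of the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact formulas for the risk of stochastic gradient descent (SGD) in high dimensions need a quadratic loss or a specific model of the data. They also take as input population quantities that a practitioner does not have. We show that risk trajectories can be predicted without any of these. Consider a possibly nonconvex model with finitely many pre-activations, trained for a bounded number of epochs on $n$ samples from an unknown distribution with subgaussian features and arbitrary labels. We prove that the training and test risks of multi-pass SGD and gradient flow, and the test risk of streaming SGD, can be predicted to any fixed accuracy from $n^{1-c}$ samples. In particular, the implicit regularization of SGD and its bootstrap risk can be measured before the training set is collected. For streaming algorithms with analytic updates run for $T$ epochs, the best exponent is $c=\exp(-T^{1+o(1)})$. Finally, we show that a bound on the covariance cannot replace the tail assumption. Under such a bound alone, $O(s)$ epochs reduce the possible saving to an $s$-fold iterated logarithm, and after $O(\log^* n)$ epochs even $n$ samples do not determine the risk.

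## 1 Introduction

Paquette, Paquette, Adlam and Pennington [1] described the risks of multi-pass SGD on high-dimensional least squares by a Volterra equation. This let them evaluate two gaps. The gap between SGD and gradient flow measures implicit regularization. The gap between multi-pass and streaming SGD is the bootstrap risk of Nakkiran, Neyshabur and Sedghi [2]. They left open the extension to non-quadratic losses and to models outside the kernel regime.

Later work obtained such extensions by modelling the data. Dynamical mean-field theory describes gradient flow [3], large-batch SGD [4] and small-batch multi-pass SGD [5] for Gaussian features or features with independent coordinates. Streaming SGD has an ODE limit for Gaussian features with a given covariance [6]. These descriptions require the law of the data, and $n\asymp d$ samples in dimension $d$ do not determine even its covariance. Data-driven estimates such as [7] evaluate a run that has already been carried out. In practice one fits a parametric curve to small experiments [8], and such extrapolation can be unstable even for ridge regression [9].

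We therefore ask whether a risk trajectory can be predicted from data alone, and how much data this takes. Two results suggest that it may take less than training does. The number of species in a future sample can be predicted from a logarithmically smaller one [10]. Closest to this work, Kong and Valiant [11] estimate the risk of the best *linear* predictor from a sublinear number of samples, by combining polynomial approximation with U-statistics. For unknown covariance, they assume that the features are linear images of independent coordinates.

We show that sublinear prediction extends to the dynamics of nonconvex training, including the effects of gradient noise and of reusing samples. The data need not lie in the Gaussian universality class. Polynomial approximation of iterative algorithms is familiar from universality proofs for message passing [12, 13], and leave-one-out arguments are standard in regression [14]. Our main tool is a norm on leave-one-out differences that controls polynomial approximation without any limit theorem for the iterates.

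### 1.1 Contributions

In this paper we:

1. Express the training and test risks of nonconvex SGD and gradient flow, to any fixed accuracy, through moments of the Gram matrix that can be estimated from $n^{1-c}$ samples (Theorem 1);
2. Deduce that implicit regularization, the generalization gap and the bootstrap risk can be measured from such a sample (Section 3.1);
3. Determine the best exponent for streaming algorithms, up to a factor $\log T$ in $\log(1/c)$ (Theorem 2);
4. Show that bounded covariance alone permits at most iterated-logarithmic savings, already for constant-step SGD on one fixed smooth loss (Theorem 3).

## 2 Preliminaries and background

**Problem setting.** A sample is a pair $z=(A,b)\sim\mathcal D$, where $A\in\mathbb R^{K\times d}$ and the label $b$ lies in any measurable space. The parameter $x\in\mathbb R^d$ acts through the $K$ pre-activations $Ax$. The number $K$ is fixed and $d$ is arbitrary.

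For example, take a network with input $a$, a first layer $X$ of fixed width, and finitely many further weights $\theta$. It corresponds to $x=(X,\sqrt n\,\theta)$ and $Ax=(X^\top a,\theta)$.

Given a test function $h$ and iid training samples $z_1,\dots,z_n$, the population and empirical risks are
$$
\mathcal R(x)=\mathbb E\,h(Ax,b),\qquad \mathscr L(x)=\frac1n\sum_{j=1}^n h(A_jx,b_j).
$$

**Algorithms.** We study the iteration
$$
x_{l+1}=x_l-A_{(l)}^\top\, g\big(l/n,\;A_{(l)}x_l,\;b_{(l)}\big). \tag{1}
$$
The choice $g(t,u,b)=\gamma(t)\nabla_u\ell(u,b)$ is SGD on a loss $\ell$ with learning rate schedule $\gamma$. A general $g$ also covers stagewise training and frozen neurons.

In *multi-pass SGD*, each sample $z_{(l)}$ is drawn uniformly from the training set. In *streaming SGD*, it is drawn afresh from $\mathcal D$. Time is measured in epochs, so the iterate at time $t$ is $x_{\lfloor tn\rfloor}$. *Gradient flow* (GF) is
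$$
\dot x=-\sum_{j\le n}A_j^\top g(t,A_jx,b_j).
$$

**Assumptions.** Fix a constant $M\ge1$.

**Assumption 1 (Data).** Almost surely $\|A\|_{\rm op}\le M$. For all $x\in\mathbb R^d$ and $p\ge2$,
$$
(\mathbb E|Ax|^p)^{1/p}\le M\sqrt p\,\|x\|/\sqrt n. \tag{2}
$$

We write $\mathcal P_n$ for this class of distributions. In the network example, it suffices that $\|a\|=O(1)$ and that $\sqrt n\,a$ is a subgaussian vector. When $n$ is proportional to the input dimension, this covers the following, after conditioning on a norm bound:

- Gaussian and subgaussian linear designs with any bounded covariance;
- centered Lipschitz images of Gaussian vectors, such as random features;
- mixtures of these, shifted by bounded means.

No relation between features and labels is assumed.

**Assumption 2 (Model).** The initialization satisfies $\|x_0\|\le M\sqrt n$. Moreover $|g(t,0,b)|\le M$, $|h(0,b)|\le M$, and
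$$
\begin{aligned}
|g(t,u,b)-g(t',v,b)|&\le M|u-v|+M|t-t'|(1+|u|)\quad\text{when }\lfloor t\rfloor=\lfloor t'\rfloor,\\
|h(u,b)-h(v,b)|&\le M(1+|u|+|v|)\,|u-v|.
\end{aligned}
$$

Convexity is not required. A random initialization is handled by conditioning on it.

**Predictors.** A predictor knows $n,g,h,x_0$ and the algorithm. It sees a *pilot sample* of $m$ iid draws from $\mathcal D$, and knows nothing else about $\mathcal D$.

## 3 Main results

For a symmetric function $\Phi$ of $k$ samples, let $\widehat\Phi_m$ be its average over all $k$-element subsets of the pilot sample.

**Theorem 1 (Risk trajectories from sublinear data).** *For every $K,M,T$ and $\varepsilon>0$ there are constants $k,C,n_0$ with the following property. Let $n\ge n_0$ and $t\le T$, and suppose Assumption 2 holds. Let $Y$ be the value at time $t$ of one of the following:*

- *the population risk of multi-pass SGD, streaming SGD or GF;*
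- *the empirical risk of multi-pass SGD or GF.*

*There is a symmetric function $\Phi$ of $k$ samples, not depending on $\mathcal D$, such that for every $\mathcal D\in\mathcal P_n$ and $2k\le m\le n$,*
$$
\Pr\big(|Y-\mathbb E\Phi|>\varepsilon\big)\le\varepsilon,
\qquad
\operatorname{Var}\big(\widehat\Phi_m\big)\le C\Big(\frac nm\Big)^{k}n^{-1/2}.
$$

The function $\Phi$ is a polynomial in the Gram entries $A_iA_j^\top$ and the initial pre-activations $A_jx_0$, with coefficients that depend on the labels. Its mean plays the role of the Volterra solution in [1], as a deterministic equivalent for the risk. With $m=\lceil n^{1-1/(4k)}\rceil$, the estimate $\widehat\Phi_m$ of this mean is unbiased and has variance $O(n^{-1/4})$.

### 3.1 Measuring implicit regularization and bootstrap risk

Applying Theorem 1 to each term gives the following.

**Corollary 1.** *Under Assumptions 1 and 2, for all $T,\varepsilon$ there is $c>0$ such that, for large $n$ and each $t\le T$, a pilot sample of size $n^{1-c}$ predicts*
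$$
\underbrace{\mathcal R(x^{\rm sgd})-\mathcal R(x^{\rm gf})}_{\text{effect of SGD noise}},\qquad
\underbrace{\mathcal R(x^{\rm sgd})-\mathscr L(x^{\rm sgd})}_{\text{generalization gap}},\qquad
\underbrace{\mathcal R(x^{\rm sgd})-\mathcal R(x^{\rm stream})}_{\text{bootstrap risk}}
$$
*at time $t$ to within $\varepsilon$, with probability at least $1-\varepsilon$.*

For least squares with a convex risk, the first quantity is asymptotically nonnegative [1]. That argument uses linearity of the gradient and gives no sign for other losses. Corollary 1 shows that the quantity can be measured on each instance.

The pilot sample may be part of the training set. Hence a data set of size $n$ also determines what streaming SGD would achieve with $Tn$ fresh samples, for any fixed $T$.

### 3.2 Why a small sample suffices

Deleting one training sample changes the pre-activations of all the others. We record these changes in a matrix, with one column for each deleted sample, and measure it in normalized Schatten norms. These norms behave well under the operations from which training is built: multiplication by the Gram matrix, products, and entrywise nonlinearities.

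This lets us approximate the risk by a polynomial of bounded degree in the samples, with variance $O(n^{-1/2})$. Evaluating a polynomial of degree $k$ on $m$ samples in place of $n$, with the appropriate rescaling, preserves its mean and multiplies its variance by only $O((n/m)^k)$.

## 4 Streaming SGD

**The best exponent.** Theorem 1 does not quantify $c$. We can do so for streaming algorithms with bounded analytic updates, meaning
$$
|\partial_u^\alpha g|+|\partial_u^\alpha h|\le M^{|\alpha|+1}\alpha!\quad\text{for all multi-indices }\alpha. \tag{3}
$$
Fix $K\ge3$, a sufficiently large $M$, and $0<\varepsilon\le1/10$. Call $c$ *achievable* if the following holds for all large $n$. For every $t\le T$ and every model satisfying Assumption 2 and (3), some predictor using $n^{1-c}$ samples is within $\varepsilon$ of the streaming risk $\mathcal R(x_{\lfloor tn\rfloor})$ with probability at least $1-\varepsilon$, for all $\mathcal D\in\mathcal P_n$. Let $c_*(T)$ be the supremum of the achievable $c\le1$.

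**Theorem 2 (Exponent of prediction).** *There is $C=C(K,M,\varepsilon)$ such that for $T\ge12$,*
$$
e^{-CT\log T}\le c_*(T)\le 8\cdot2^{-T/4}.
$$

So the polynomial form of the saving is correct, and its exponent must decay exponentially with training time. The hard instance has three neurons, trained in stages on trigonometric losses. Each new feature is learned from the previous two. Evidence for the last feature appears only in configurations of exponentially many samples.

**The role of the tail assumption.** One might hope to keep only the case $p=2$ of (2), which bounds the covariance. Write $\lg x=\max(1,\log x)$. Let $\lg^{(s)}$ be its $s$-fold iterate, and let $\log^*n$ be the least $s$ with $\lg^{(s)}n=1$.

**Theorem 3 (Bounded covariance is not enough).** *There are constants $C,n_0$ and functions $\ell,h$ of nine pre-activations and a finite label, bounded together with each of their derivatives, with the following property. Run streaming SGD on $\ell(X^\top a,b)$ with step size $1$ from $X=0$. Let $n\ge n_0$ and $1\le s\le\log^*n$.*

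*For every predictor that uses at most $n/\lg^{(s)}n$ samples, there is a distribution with $\|a\|=1$ and $\mathbb E\,aa^\top\preceq I/n$ on which it misses the population risk at time $Cs$ by more than $1/5$, with probability at least $1/3$.*

For $s=1$, this rules out polynomial savings at a fixed time. For $s=\log^*n$, a full data set of size $n$ fails to predict the outcome of $Cn\log^*n$ streaming steps.

## 5 Conclusion

For subgaussian data, the risk trajectories of nonconvex training can be predicted from polynomially fewer samples than training uses, with no model of the distribution.

The results concern sample complexity, and the degrees are too large for the estimator to be practical. They require a fixed number of pre-activations and exclude large outlier eigenvalues. Three questions remain open:

- whether the factor $\log T$ in Theorem 2 can be removed;
- what the best exponent is for multi-pass SGD;
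- whether $o(n)$ samples always suffice at a fixed time under a covariance bound alone.

---

# Supplementary material

There are four appendices.

1. Appendix A develops the leave-one-out calculus.
2. Appendix B proves Theorem 1.
3. Appendix C proves Theorem 2.
4. Appendix D proves Theorem 3.

## A A calculus of leave-one-out differences

Consider $N$ independent samples from $\mathcal D\in\mathcal P_n$, where $n\le N\le Cn$. Each may carry an independent bounded mark of known law, which we include in $z_j$. Let $a_j^\alpha$ be row $\alpha$ of $A_j$, and let $\mathbf A$ be the matrix obtained by stacking the $A_j$. Constants never depend on $n$, $d$ or $\mathcal D$.

**Lemma 1.** *For a suitable $C$, the event $\mathcal E=\{\|\mathbf A\|_{\rm op}\le C\}$ has probability at least $1-e^{-n}$.*

*Proof.* We use decoupling, as in [15]. For a unit vector $v\in(\mathbb R^K)^N$ and $S\subset[N]$, put $y_S=\sum_{j\in S}A_j^\top v_j$. Let $\hat y$ be the direction of $y_{S^c}$. Then
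$$
\langle y_S,\hat y\rangle^2\le\sum_{j\in S}|A_j\hat y|^2.
$$
By independence and (2), this exceeds $\Lambda^2$ with probability at most $2^Ne^{-c\Lambda^2n}$.

Take $\Lambda$ large, and take a union bound over all $S$ and a $\frac12$-net of size at most $5^{KN}$. For every $v$ in the net,
$$
\|\mathbf A^\top v\|^2=\sum_j\|A_j^\top v_j\|^2+4\cdot2^{-N}\sum_S\langle y_S,y_{S^c}\rangle\le M^2+4\Lambda\|\mathbf A\|_{\rm op}.
$$
Thus $\|\mathbf A\|_{\rm op}^2/4\le M^2+4\Lambda\|\mathbf A\|_{\rm op}$. ∎

**Schatten norms.** For an $N\times N$ matrix $B$ and $p\ge2$, let
$$
|B|_p=\big(N^{-1}\operatorname{tr}(B^\top B)^{p/2}\big)^{1/p}.
$$
These norms increase with $p$, satisfy Hölder's inequality, and do not increase when $B$ is replaced by its diagonal. We also use three standard facts.

- **(S1)** The entrywise product satisfies $|B\circ B'|_p\le|B|_{2p}|B'|_{2p}$. This holds because its singular values are weakly majorized by the products of the singular values [16, §5.5].
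- **(S2)** If $p$ is even and $|B_{ji}|\le B'_{ji}$ for all $j,i$, then $|B|_p\le|B'|_p$. To see this, expand the trace.
- **(S3)** The strictly lower triangular part of $B$ has norm at most $C_p|B|_p$, by Macaev's theorem [17].

**Fields.** A *field* $G$ consists of random vectors $G,G^{(1)},\dots,G^{(N)}\in\mathbb R^N$ such that $G^{(i)}$ does not depend on $z_i$ and $G^{(i)}_i=0$. One should think of $G^{(i)}$ as the result of the same computation with sample $i$ deleted. Define
$$
\delta G_{ji}=G_j-G^{(i)}_j,\qquad \|G\|_p=\big(\mathbb E\,\mathbf 1_{\mathcal E}|\delta G|_p^p\big)^{1/p}.
$$
The diagonal of $\delta G$ is $G$, so this norm also controls the entries of $G$.

We use three constructions. In each, the vector with superscript $(i)$ is computed by the same formula from inputs with superscript $(i)$, and its $i$-th entry is then set to zero.

1. *Local fields* are $G_j=\phi_j(z_j)$. Here $\phi_j$ is either a known bounded function of the label and mark, or $a_j^\alpha\cdot x_0$.
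2. *Entrywise functions* are $f_j(U_j)$, where $U$ is a tuple of fields and $f_j$ may depend on $z_j$. Sums and products are special cases.
3. *Gram operators* are $(\mathcal KG)_j=\sum_lQ_{jl}G_l$. Here $Q$ is the matrix $(a_j^\alpha\cdot a_l^\beta)_{j,l}$ or its strictly lower triangular part.

Local fields have bounded norms for each $p$, by (2).

**Lemma 2.** *$\|GH\|_p\le3\|G\|_{2p}\|H\|_{2p}$ and $\|\mathcal KG\|_p\le C_p\|G\|_{2p}$.*

*Proof.* The first bound follows from Hölder's inequality, (S1), and the identity
$$
\delta(GH)=\operatorname{diag}(G)\,\delta H+\operatorname{diag}(H)\,\delta G-\delta G\circ\delta H.
$$

For the second, write
$$
\delta(\mathcal KG)=Q\,\delta G+\operatorname{diag}\big(a_i^\alpha\cdot y^{(i)}\big),\qquad y^{(i)}=\sum_l a_l^\beta G_l^{(i)},
$$
where the sum is restricted to $l<i$ in the triangular case. On $\mathcal E$ we have $|Q|_{2p}\le C_p$ by (S3), which bounds the first term.

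Also on $\mathcal E$,
$$
\|y^{(i)}\|\le C\|G^{(i)}\|\le2C\|\delta G\|_{\rm F}\le C'\sqrt n\,|\delta G|_2 .
$$
The direction $\hat y^{(i)}$ of $y^{(i)}$ is independent of $z_i$. By (2), $\sqrt n\,a_i^\alpha\cdot\hat y^{(i)}$ therefore has bounded moments of every order. Cauchy–Schwarz now bounds the second term. ∎

**Lemma 3.** *Let $U=(U^1,\dots,U^K)$ be fields with $\|U^\alpha\|_p\le C_p$ for all $p$. Put $W_i=\max_j|\delta U_{ji}|$, and suppose that $\max_i\mathbb E\mathbf 1_{\mathcal E}e^{\lambda W_i}\le C_\lambda$ for all $\lambda$. If*
$$
|f_j(u)|+|\nabla f_j(u)|+\|\nabla^2f_j(u)\|\le\eta\, e^{\lambda_0|u|}\quad\text{for all }j,u,
$$
*then $\|f(U)\|_p\le C_{p,\lambda_0}\,\eta$ for all $p$.*

*Proof.* We may take $p$ even. Note that $|U_j|\le W_j$. Taylor's formula gives
$$
\delta f(U)=\sum_\alpha\operatorname{diag}\big(\partial_\alpha f_j(U_j)\big)\,\delta U^\alpha+D+B.
$$
Here $D$ is diagonal with entries $f_j(U_j)-\nabla f_j(U_j)\cdot U_j$, and
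$$
|B_{ji}|\le\eta\,e^{\lambda_0W_j}\sum_\alpha(\delta U^\alpha_{ji})^2\,e^{\lambda_0W_i}.
$$
Hölder's inequality bounds the first two terms. For the third, let $E=\operatorname{diag}(e^{\lambda_0W_j})$. By (S2),
$$
|B|_p\le\eta\sum_\alpha\big|E\,(\delta U^\alpha\circ\delta U^\alpha)\,E\big|_p,
$$
and Hölder's inequality with (S1) finishes the proof. ∎

A *polynomial field* is obtained from local fields by a bounded number of sums, products and Gram operators, through a formula that does not depend on $\mathcal D$. It has *degree at most $k$* if each entry is a sum of terms that each involve at most $k$ samples.

**Lemma 4.** *Let $G$ be a polynomial field of degree at most $k$, and let $F=n^{-1}\sum_jG_j$. Then $\operatorname{Var}F\le Cn^{-1/2}$. Moreover, there is a symmetric function $\Phi$ of $k$ unmarked samples, not depending on $\mathcal D$, such that*
$$
\mathbb E\Phi=\mathbb EF,\qquad \operatorname{Var}\widehat\Phi_m\le C(n/m)^kn^{-1/2}\quad\text{for }2k\le m\le n.
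$$

*Proof.* Lemma 2 gives $\|G\|_4\le C$. All entries of $\delta G$ are also surely bounded by a power of $n$. By the Efron–Stein inequality,
$$
\operatorname{Var}F\le n^{-2}\,\mathbb E\|\delta G^\top\mathbf 1\|^2\le n^{-2}N^{3/2}\|G\|_4^2+n^Ce^{-n}\le Cn^{-1/2}.
$$

Average $F$ over the marks and over all permutations of the samples. This preserves the mean and does not increase the variance. The result is a U-statistic of order $k$ on $N$ samples, and we let $\Phi$ be its kernel.

By Hoeffding's decomposition [18], the U-statistic with this kernel on $m$ samples has variance
$$
\sum_{j=1}^k\binom kj^2\binom mj^{-1}\sigma_j^2,
$$
where the $\sigma_j$ do not depend on $m$. Finally, $\binom Nj/\binom mj\le(2N/m)^k$. ∎

## B Proof of Theorem 1

*Step 1. Smoothing.* Let $\Delta$ be the reciprocal of a large integer. Fix a real Schwartz kernel with integral one and compactly supported Fourier transform, and rescale it to width $\Delta$. Convolve $g(r\Delta,\cdot,b)$ and $h(\cdot,b)$ with it, and call the results $g_r$ and $\bar h$.

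The errors are at most $C\Delta$ and $C\Delta(1+|u|)$ respectively. The functions $g_r$ are $C$-Lipschitz, uniformly in $\Delta$.

The smoothed functions are entire, and their derivatives of order $j$ at zero are at most $C(C/\Delta)^j$. Hence the remainder of the Taylor polynomial of degree $q$, together with its first two derivatives, is bounded by
$$
C_\Delta\,2^{-q}e^{C_\Delta|u|}. \tag{4}
$$

*Step 2. Reduction to finitely many rounds.* We compare each algorithm with a recursion
$$
y_{r+1}=y_r-\sum_jw_{jr}A_j^\top g_r(A_jy_r,b_j),\qquad y_0=x_0, \tag{5}
$$
whose weights $w_{jr}\in[0,1]$ are independent across $j$ and independent of the data. We claim that, for large $n$, the iterate at time $t$ has mean squared distance at most $C\Delta n$ from $y_{\lfloor t/\Delta\rfloor}$, where $C$ does not depend on $\Delta$. For multi-pass SGD and GF we condition on data in $\mathcal E$.

For GF, take $w_{jr}=\Delta$. The vector field is $C$-Lipschitz and has norm at most $C(\sqrt n+\|x\|)$. The claim is then the usual bound for Euler's method.

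For either form of SGD, the next sample satisfies $\mathbb E[|A_{(l)}e|^2\mid\text{past}]\le C\|e\|^2/n$ whenever $e$ is determined by the past. So for any random $\xi$,
$$
\mathbb E\|e-A_{(l)}^\top\xi\|^2\le(1+C/n)\,\mathbb E\|e\|^2+C\,\mathbb E|\xi|^2. \tag{6}
$$
Let round $r$ begin at step $l_r=\lceil r\Delta n\rceil$. Within that round, set
$$
\bar x_{l+1}=\bar x_l-\chi_l\,A_{(l)}^\top g_r(A_{(l)}\bar x_{l_r},b_{(l)}),\qquad \bar x_0=x_0.
$$
Here $\chi_l=0$ if the same training index was already drawn in this round, and $\chi_l=1$ otherwise. For streaming SGD, $\chi_l\equiv1$.

Inequality (6) and Gronwall's lemma give
$$
\mathbb E\|x_l\|^2+\mathbb E\|\bar x_l\|^2\le Cn,\qquad \mathbb E\|\bar x_l-\bar x_{l_r}\|^2\le C\Delta n.
$$
Given the earlier rounds and the current index, the probability that $\chi_l=0$ is at most $2\Delta$. So the difference $\xi$ between the two update coefficients satisfies
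$$
\mathbb E|\xi|^2\le C\,\mathbb E\|x_l-\bar x_l\|^2/n+C\Delta.
$$
Applying (6) again gives $\mathbb E\|x_l-\bar x_l\|^2\le C\Delta n$.

The sequence $\bar x_{l_r}$ has the form (5). For streaming SGD its weights are deterministic.

For multi-pass SGD, cut or extend each round to an independent Poisson$(\Delta n)$ number of draws. The weights then become independent Bernoulli variables. Each weight changes with probability $O(n^{-1/2})$, independently of the data and of earlier rounds. On $\mathcal E$, this adds in each round a vector of mean squared norm $O(\sqrt n)$. Each round is a Lipschitz map, so the total mean squared change is $o(n)$. This proves the claim.

Now append $n$ test samples with zero weights. For $r=\lfloor t/\Delta\rfloor$, let $F^*$ be the average of $\bar h(A_jy_r,b_j)$ over the test samples or the training samples, according to which risk $Y$ is.

Between points $x$ and $x'$, both risks change by at most
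$$
C\Big(1+\frac{\|x\|+\|x'\|}{\sqrt n}\Big)\frac{\|x-x'\|}{\sqrt n},
$$
where for $\mathscr L$ we work on $\mathcal E$. The test average has conditional variance $O(1/n)$ when $\|y_r\|=O(\sqrt n)$. We can therefore fix $\Delta$ so that, for large $n$,
$$
\Pr(|Y-F^*|>\varepsilon/3)\le\varepsilon/3. \tag{7}
$$
From here on, constants may depend on $\Delta$.

*Step 3. Tails.* Let $y_r^{(i)}$ be the recursion (5) with sample $i$ deleted. The pre-activations $U_{r,j}=A_jy_r$, together with $U_{r,j}^{(i)}=A_jy_r^{(i)}$ for $j\ne i$, form a $K$-tuple of fields $U_r$.

On $\mathcal E$ we have $\|y_r^{(i)}\|\le C\sqrt n$. Moreover, $D_r=\|y_r-y_r^{(i)}\|$ satisfies
$$
D_{r+1}\le C\,(D_r+1+|U_{r,i}|),\qquad |U_{r,i}|\le|A_iy_r^{(i)}|+MD_r.
$$
The direction of $y_r^{(i)}$ is independent of $z_i$, so $\mathbf 1_{\mathcal E}|A_iy_r^{(i)}|$ is subgaussian by (2). By induction, $\mathbf 1_{\mathcal E}D_r$ and $\mathbf 1_{\mathcal E}|U_{r,i}|$ are subgaussian too. Since $W_i\le|U_{r,i}|+MD_r$, the exponential moment condition of Lemma 3 holds for $U_r$.

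*Step 4. Polynomial approximation.* Call a field *approximable* if, for every $p$ and $\eta>0$, it lies within $\eta$ of a polynomial field in $\|\cdot\|_p$. We require one formula to work for all $\mathcal D\in\mathcal P_n$, with size and coefficients bounded in terms of $p,\eta$ and the fixed constants.

By Lemma 2, approximable fields have bounded norms and are closed under sums, products and Gram operators.

The fields $U_0$ are local. Suppose that $U_r$ is approximable. By Step 3, (4) and Lemma 3, the field $g_r(U_r)$ differs from its Taylor polynomial of degree $q$ by at most $C_p2^{-q}$. That polynomial in $U_r$ is approximable, so $g_r(U_r)$ is approximable as well.

By (5), $U_{r+1}$ is obtained from $U_r$ and $w_r\,g_r(U_r)$ by sums and Gram operators. By induction every $U_r$ is approximable. The same argument applies to $\bar h(U_r)$.

*Step 5. Conclusion.* By Step 4, there is a polynomial field $G$ of bounded degree $k$ such that $F=n^{-1}\sum_jG_j$ satisfies
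$$
\mathbb E\mathbf 1_{\mathcal E}|F-F^*|\le\varepsilon^2/10.
$$
Combine this with (7), Markov's inequality and Lemma 4. ∎

## C Proof of Theorem 2

### C.1 A predictor with exponent $e^{-CT\log T}$

In this subsection $C$ does not depend on $T$, while $C_T$ may. We let $n\to\infty$ with $T$ fixed. The idea is to replace the rounds of Appendix B by only $O(T)$ Picard iterations.

*Step 1. One polynomial for all iterations.* Let $R=C_1T$ and $\eta=e^{-C_2T}$, with constants chosen below. We construct polynomials $P(t,\cdot,b)$ of degree $O(T^4)$ such that
$$
\mathbb E|P(t,Ax,b)-g(t,Ax,b)|^2\le\eta^2\quad\text{whenever }\|x\|\le R\sqrt n. \tag{8}
$$

By (3), $g$ extends to a bounded holomorphic function on a strip of constant width. Truncate its Chebyshev expansion on $[-\rho,\rho]^K$ at degree $q$ in each variable. On this cube the error is at most $C\rho^Ke^{-cq/\rho}$. Outside it, Chebyshev's growth inequality bounds the error by $C(2|u|/\rho)^{Kq}$.

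Take $\rho=CR\sqrt q$. By (2), the second bound has $L^2$ norm at most $C2^{-q}$ at $u=Ax$. A sufficiently large $q=O(T^4)$ then gives (8). Construct $P_h$ from $h$ in the same way.

*Step 2. Picard iterates.* Set $x_l^0=x_0$ and
$$
x_l^{j+1}=x_0-\sum_{i<l}A_{(i)}^\top P\big(i/n,A_{(i)}x_i^j,b_{(i)}\big)\,\mathbf 1\{\|x_i^j\|\le R\sqrt n\}. \tag{9}
$$
These processes are adapted. We show that, for each fixed $j$, all the indicators equal one with probability $1-o(1)$.

For any random $\xi$, (2) gives
$$
\big\|\mathbb E[A_{(i)}^\top\xi\mid\text{past}]\big\|\le Cn^{-1/2}\,\mathbb E[|\xi|^2\mid\text{past}]^{1/2}. \tag{10}
$$
By (8) and the boundedness of $g$, the predictable part of the sum in (9) therefore has norm at most $CT\sqrt n$.

Let $Z_l=\sum_{i<l}d_i$ be the martingale part. We have
$$
\mathbb E[\|d_i\|^2\mid\text{past}]\le C,\qquad \mathbb E\|d_i\|^4\le C_T,\qquad \mathbb E\langle Z_i,d_i\rangle^2\le C_T\,\mathbb E\|Z_i\|^2/n\le C_T.
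$$
Hence $\|Z_l\|^2-\sum_{i<l}\mathbb E[\|d_i\|^2\mid\text{past}]$ is a martingale with variance at most $C_Tn$. By Doob's inequality, $\max_{l\le Tn}\|Z_l\|^2\le CTn$ with probability $1-o(1)$. Choosing $C_1$ large proves the assertion.

*Step 3. Convergence.* Let $e_{j,l}=(\mathbb E\|x_l^j-x_l\|^2/n)^{1/2}$. Split the difference between (9) and (1) into its predictable and martingale parts. By (8), (10) and Step 2, for large $n$,
$$
e_{j+1,l}\le\frac Cn\sum_{i<l}(e_{j,i}+\eta)+C\Big(\frac1n\sum_{i<l}(e_{j,i}+\eta)^2\Big)^{1/2}.
$$
Put $E_j=\max_le^{-\lambda l/n}e_{j,l}$. For a large constant $\lambda$, we obtain $E_{j+1}\le(E_j+\eta)/2$ and $E_0\le C$. Thus
$$
e_{J,l}\le e^{\lambda T}(C2^{-J}+\eta).
$$
This is as small as we need when $C_2$ is large and $J$ is a large multiple of $T$.

*Step 4. Estimation.* Place $n$ test samples after the first $\lfloor tn\rfloor$ streaming samples, and give them zero weight. Drop the indicators from (9). Let $F$ be the average of $P_h(A_jx^J_{\lfloor tn\rfloor},b_j)$ over the test samples. By the previous steps, $F$ is within $\varepsilon/2$ of the risk with probability at least $1-\varepsilon/2$.

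The statistic $F$ comes from a polynomial field built with triangular Gram operators. Each Picard iteration multiplies the degree by $O(T^4)$, so its degree is
$$
k\le(CT^4)^{J+1}\le e^{CT\log T}.
$$
By Lemma 4, the exponent $1/(4k)$ is achievable. ∎

### C.2 No predictor has exponent above $8\cdot2^{-T/4}$

*Step 1. The distribution.* Let $L=\lfloor T/2\rfloor$ and $d_0=\lfloor n/\log n\rfloor$. The input $a$ has $L+1$ blocks of dimension $d_0$, which we call levels $0,\dots,L$.

Draw independent uniform signs $\beta$ and $\sigma_{j,l}$, for $0\le j\le L$ and $l\le d_0$. These specify $\mathcal D$. Let $u_j$ be the unit vector supported on level $j$ with entries $\sigma_{j,l}/\sqrt{d_0}$.

A sample has a uniform type in $\{0,1,2,*\}$, recorded in its label, and latent signs $y_0,\dots,y_L$.

- For type $e\in\{0,1,2\}$, the signs are uniform subject to $y_{j-1}y_jy_{j+1}=1$ for every $1\le j<L$ with $j\equiv e\pmod 3$. These triples are disjoint.
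- For type $*$, the signs are independent, and the label also contains $(y_0,y_1,\beta y_L)$.

Given the latent signs, the entries of $\sqrt n\,a$ are independent signs, and entry $(j,l)$ has mean $y_j\sigma_{j,l}/\sqrt{d_0}$. Thus $\mathbb E[\sqrt n\,a\mid y]=\sum_jy_ju_j$ and $\|a\|^2=o(1)$.

Given the type, the latent signs split into independent groups of size at most three. So $\sqrt n\,a$ is subgaussian with an absolute constant. With three neurons and $Ax=X^\top a$, we have $\mathcal D\in\mathcal P_n$.

*Step 2. Training recovers $\beta$.* Let $Z_j=\sqrt n\,a\cdot u_j$. By symmetry and the central limit theorem,
$$
\mathbb E[\sin Z_j\mid y]=\theta_ny_j,\qquad \theta_n\to\theta=e^{-1/2}\sin1.
$$
If $\{i,i',j\}$ is a triple of type $e$, then
$$
\mathbb E[\sqrt n\,a\,\sin Z_i\sin Z_{i'}\mid\text{type }e]=\theta_n^2\,u_j. \tag{11}
$$
Indeed, the levels are conditionally independent, the signs in a triple are pairwise independent, and $y_iy_{i'}$ is correlated only with $y_j$.

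Suppose two neurons equal $\sqrt n\,u_i$ and $\sqrt n\,u_{i'}$ up to errors $o(\sqrt n)$. Freeze them, and call their pre-activations $U,U'$. For one epoch, update the third neuron by
$$
\pm4\theta^{-2}\,\mathbf 1\{\text{type }e\}\,a\,\sin U\sin U'.
$$
By (10) and (11), the conditional mean of the total increment is $\pm\sqrt n\,u_j+o(\sqrt n)$. Its variance is $O(n\|a\|^2)=o(n)$. So in one epoch we can add or subtract $\sqrt n\,u_j$.

Start from zero. In the first epoch, the updates $4\cdot\mathbf 1\{\text{type }*\}\,a\,y_j$ for $j=0,1$ write $\sqrt n\,u_0$ and $\sqrt n\,u_1$ into two neurons. Then, for $j=1,\dots,L-1$, spend two epochs as follows:

1. Use $u_{j-1}$ and $u_j$ to write $u_{j+1}$ into the empty neuron.
2. Use $u_j$ and $u_{j+1}$ to erase $u_{j-1}$.

After fewer than $2L$ epochs, one neuron equals $\sqrt n\,u_L+o(\sqrt n)$ in probability.

Let $h$ be the sine of that neuron's pre-activation times the label $\beta y_L$ on type $*$, and zero on other types. The risk converges in probability to $\beta\theta/4$, and $\theta/4>0.12$. Both $g$ and $h$ satisfy Assumption 2 and (3) with an absolute $M$. A successful predictor therefore recovers $\beta$ with probability at least $9/10-o(1)$.

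*Step 3. Reduction to erasures.* We use information percolation [19, 20]. Each observed entry is the sign $y_j\sigma_{j,l}$ passed through a binary symmetric channel with correlation $d_0^{-1/2}$.

The strong data processing inequality [21] states that if $S\to X\to Y$ is a Markov chain whose last step is this channel, then $I(S;Y)\le I(S;X)/d_0$. The right side is the information obtained by revealing $X$ with probability $1/d_0$ and erasing it otherwise.

Apply this to one entry at a time, conditionally on all other observations. The information that the pilot sample carries about $\beta$ is then at most that in the following experiment. All labels are observed, and each product $y_j\sigma_{j,l}$ of each sample is revealed independently with probability $1/d_0$.

*Step 4. Small components do not reveal $\beta$.* Form a bipartite graph. Its *variables* are the pairs $(j,l)$. Its *factors* are the groups of latent signs in the samples, namely the triples and the remaining singletons. Each revealed product is an edge.

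Given the graph and the types, every observation is a linear function over $\mathbb F_2$ of independent uniform bits. So either $\beta$ is independent of the observations, or it is identically the product of a set $\mathcal S$ of edges and some labels. In the second case, the degrees in $\mathcal S$ satisfy three conditions:

- every variable and every unlabelled singleton has even degree;
- every triple has the same degree parity into each of its three levels;
- the labelled singletons at level $L$ have odd total degree.

The total number of edges of $\mathcal S$ into level $L$ is even. Hence some triple has odd degree into level $L$, and so it has an edge into level $L-1$.

Suppose that the graph is a forest. For $j\le L-1$, put $\varphi(j)=2^{(\min(j,L-2)-1)/2}$. We claim that beyond any edge of $\mathcal S$ directed into a variable of level $j\le L-1$, there are at least $\varphi(j)$ factors.

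Induct on the size of the subtree beyond the edge. The variable has another edge in $\mathcal S$, which leads to a factor. There are three cases.

- If that factor has a second edge into level $j$, the induction hypothesis applies directly.
- Otherwise, if it is a singleton, it must be labelled. Then $j\le1$ and $\varphi(j)\le1$.
- Otherwise it is a triple with edges into both of its other levels. If these are $j-2$ and $j-1$, use $\varphi(j-2)+\varphi(j-1)\ge\varphi(j)$. If not, one of them is a level $j'\le L-1$ with $\varphi(j')\ge\varphi(j)$.

This proves the claim. So $\beta$ is revealed only if the graph contains a cycle, or a component with at least $f=\lceil2^{(L-3)/2}\rceil$ factors.

*Step 5. Counting.* There are at most $(L+1)m$ factors and $(L+1)d_0$ variables, and each edge has probability at most $1/d_0$. The expected number of cycles is at most
$$
\sum_{i\ge2}\big((L+1)^2m/d_0\big)^i.
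$$
A component with at least $f$ factors contains a tree with exactly $f$ factors and $v<f$ variables. The expected number of such trees is at most
$$
C_L\sum_{v<f}m^fd_0^{\,v}\,d_0^{-(f+v-1)}\le C_L'\,m^f/d_0^{f-1}.
$$
Both quantities tend to zero when $m\le n^{1-2/f}$. The pilot sample then carries $o(1)$ information about $\beta$, which contradicts Step 2. Hence
$$
c_*(T)\le 2/f\le2^{(5-L)/2}\le8\cdot2^{-T/4}.\qquad∎
$$

## D Proof of Theorem 3

We hide a bit by nested secret sharing, in the sense of bounded indistinguishability [22]. Each level of nesting reduces the leakage from $\delta$ to $\exp(-\delta^{-\Omega(1)})$, yet SGD undoes it in a constant number of epochs.

The shares use a Hadamard rotation, as in Forrelation [23], and a band-limited lattice law, as in quantization theory [24]. The idea of programming a computation into SGD is from [25]. The difficulty here is to do so with bounded covariance and one fixed loss.

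*Step 1. Sharing one bit.* Let $f(v)$ be proportional to $(\sin(\pi v/8)/v)^8$, with integral one. Its Fourier transform is supported in $[-\pi,\pi]$.

Let $\rho_+$ and $\rho_-$ put mass $f(v)$ on each point $v$ of $\mathbb Z$ and of $\mathbb Z+\frac12$ respectively. By Poisson summation, these are probability measures whose characteristic functions agree on $[-\pi,\pi]$. They are centered and have finite sixth moments. Under $\rho_\beta$ we have $\cos2\pi v=\beta$.

Fix large constants $\Lambda$ and $r$, and let $q$ be a power of four. Let $H_{il}=q^{-1/2}(-1)^{i\cdot l}$ be the Hadamard matrix, indexed by binary vectors. To share a sign $\beta$:

1. Draw $v\sim\rho_\beta^{\otimes q}$ and set $y=Hv$.
2. For each $i$, draw $r$ signs with mean $\sin(y_i/\Lambda)$, all independent given $v$. These $rq$ signs are the *shares*.

The mean of a product of at most $\sqrt q$ distinct shares is a linear combination of terms $\mathbb E\exp(\mathrm i\,\xi\cdot v)$ with $\|\xi\|_\infty\le1/\Lambda\le\pi$. Therefore the joint law of any $\sqrt q$ shares does not depend on $\beta$.

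*Step 2. Nested gadgets.* A level-$0$ gadget is a single node that stores a sign. This node is also its output.

A level-$j$ gadget for $\beta$ shares $\beta$ using $q=q_j$, and contains an independent level-$(j-1)$ gadget for each share. Its outputs are new nodes, which we place in layer $j$.

To define them, fix $q/2$ nonzero indices $l$. For each such $l$, and each output position $\mu$ of a level-$(j-1)$ gadget, create $4r$ nodes. Each is meant to compute $\cos2\pi\hat v$, where
$$
\hat v=\frac\Lambda r\sum_iH_{il}\sum_{i'=1}^r o_{i,i',\mu} \tag{12}
$$
and $o_{i,i',\mu}$ is output $\mu$ of the gadget for share $(i,i')$.

Each layer has twice as many nodes as the previous one. The weights in (12) have operator norm at most $(\Lambda/\sqrt r)\sqrt{4r}=2\Lambda$.

Put $L=s+1$. Choose $\sqrt{q_j}$ to be a power of two with
$$
C_1\lg^{(L+1-j)}n\le\sqrt{q_j}<2C_1\lg^{(L+1-j)}n.
$$
For a large constant $C_1=C_1(r)$, this gives
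$$
2rq_j\le2^{\sqrt{q_{j-1}}}\ \ (j\ge2),\qquad 2^{-\sqrt{q_L}}\le n^{-2},\qquad q_1\le4C_1^2\lg^{(s)}n. \tag{13}
$$

A level-$L$ gadget has $n^{o(1)}$ nodes. Take independent level-$L$ gadgets for the same uniform sign $\beta$, until the total number of nodes $V$ lies in $[C_2n,2C_2n]$, where $C_2=16rC_1^2$.

*Step 3. The distribution.* Let $W$ be the $V\times V$ matrix of all the weights in (12), and set
$$
\Gamma=I+\frac{W+W^\top}{4\Lambda}.
$$
Then $0\preceq\Gamma\preceq2I$, and $\Gamma$ has unit diagonal.

A sample is a uniformly random node $\nu$, with feature vector $a_\nu=\Gamma^{1/2}e_\nu$. Thus $\|a_\nu\|=1$ and $\mathbb E\,aa^\top=\Gamma/V\preceq I/n$.

The label records the layer modulo three, whether the node lies in the top layer, and a shift $\zeta$. The shift is $\frac12$ at layer-$0$ nodes that store $-1$, and zero elsewhere. Only these shifts depend on the hidden signs.

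*Step 4. The pilot sample does not reveal $\beta$.* Call a level-$0$ gadget *exposed* if its node is sampled. Call a level-$j$ gadget exposed if more than $\sqrt{q_j}$ of its subgadgets are exposed.

Condition on the sampled nodes. By Step 1 and induction, the law of the observed labels in an unexposed gadget does not depend on its sign.

Replace the $m$ draws by Poisson$(2m)$ draws. Exposure is monotone in the sampled set, so the original probability of exposure is at most twice the new one. Nodes are now sampled independently.

Let $\delta_j$ be the probability that a level-$j$ gadget is exposed. Then
$$
\delta_0\le2m/V,\qquad \delta_j\le(rq_j\delta_{j-1})^{\sqrt{q_j}}.
$$
If $m\le n/\lg^{(s)}n$, then (13) gives $rq_1\delta_0\le\frac12$, and inductively $\delta_j\le2^{-\sqrt{q_j}}$. In particular $\delta_L\le n^{-2}$.

By a union bound, the laws of the pilot sample under $\beta=\pm1$ are within $O(1/n)$ in total variation.

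*Step 5. SGD evaluates the gadgets.* Divide the nine neurons into three classes $e\in\mathbb Z_3$. Each class has a counter, a scratch register and an output register.

At a node whose layer is $e$ modulo three, let $(\kappa,\omega,o)$ be the pre-activations of these three neurons of class $e$. Let $p$ be the pre-activation of the output register of class $e-1$.

Choose a smooth compactly supported $\psi$ that equals the identity on $[-3,3]$. Choose smooth $3$-periodic functions $\chi_0,\chi_1,\chi_2$ such that $\chi_i$ is one near integers congruent to $i$ and zero near all other integers. Define
$$
\ell=-\frac{\sin2\pi\kappa}{2\pi}-\chi_0(\kappa)\,\psi(\omega)\cos\big(2\pi(4\Lambda p+\zeta)\big)+\frac{\chi_1(\kappa)}2\,\psi(o-\omega)^2+\frac{\chi_2(\kappa)}2\,\psi(\omega)^2 .
$$

A step at node $\nu$ changes the pre-activations at node $\nu'$ by $-\Gamma_{\nu'\nu}\nabla\ell$. By induction on the steps, each visit to a node increases its counter by one and acts as follows.

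| Counter mod 3 | Effect of the visit |
|---|---|
| 0 | $\omega$ changes from $0$ to $\cos2\pi(4\Lambda p+\zeta)$ |
| 1 | $o$ and $\omega$ are exchanged |
| 2 | $\omega$ is reset to $0$ |

To close the induction, note that $\partial_p\ell=0$ at every step, because $\omega=0$ whenever $\kappa\equiv0$. So a step changes only neurons of the class of the visited node. Neighbouring nodes have different classes. Hence a node's own three registers change only when it is visited, and $|o|,|\omega|\le1$ throughout.

The neighbours of class $e-1$ are exactly those in the previous layer. So $4\Lambda p$ equals (12), evaluated at their current outputs, and $p=0$ in layer $0$. No layer affects the computation below it.

*Step 6. Errors do not accumulate.* Let each node be visited at the times of an independent Poisson process of rate one. Fix a large constant $\tau$.

Let $\epsilon_j$ be the supremum of $\mathbb E|o(t)-\beta'|$ over signs $\beta'$, outputs of a level-$j$ gadget for $\beta'$, and times $t\ge(j+1)\tau$. The expectation includes the randomness of the gadget.

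Suppose a node is visited at least four times in $(t-\tau,t]$. Then its output at time $t$ was computed from its inputs at some time $t'$ in that interval, and $t'$ depends only on the node's own clock. Let $\pi_\tau$ be the probability of fewer than four visits. In particular, $\epsilon_0\le2\pi_\tau$.

Now let $j\ge1$ and condition on $t'$. Given its share $\sigma$, each input in (12) has mean $\alpha\sigma+\alpha'$. The numbers $\alpha,\alpha'$ are the same for all these inputs, and they satisfy $|\alpha|\le1$ and $|\alpha-1|\le\epsilon_{j-1}$.

Given $v$, the inputs are independent. Since $l\ne0$, we have $\sum_iH_{il}=0$, which cancels $\alpha'$. Therefore
$$
\hat v=\alpha\tilde v_l+\text{noise},\qquad \tilde v_l=\Lambda\sum_iH_{il}\sin(y_i/\Lambda),\qquad \mathbb E\,\text{noise}^2\le\Lambda^2/r .
$$

Translating the index of $v$ changes the signs of the $y_i$. As sine is odd, it translates the index of $\tilde v$ in the same way. So $\mathbb E(\tilde v_l-v_l)^2$ does not depend on $l$, and orthogonality gives
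$$
\mathbb E(\tilde v_l-v_l)^2=\frac1q\sum_i\mathbb E\big(\Lambda\sin(y_i/\Lambda)-y_i\big)^2\le\frac{\max_i\mathbb Ey_i^6}{36\Lambda^4}\le\frac C{\Lambda^4}.
$$

The function $\cos2\pi v$ has an extremum at $v_l$, with value $\beta'$. Hence $|\cos2\pi\hat v-\beta'|\le2\pi^2(\hat v-v_l)^2$. Altogether, for an absolute constant $C_3$,
$$
\epsilon_j\le2\pi_\tau+C_3\big(\Lambda^2/r+\Lambda^{-4}+\epsilon_{j-1}^2\big).
$$

Let $\epsilon_*=\min\{1/100,\,1/(2C_3)\}$. Choose $\Lambda$, then $r$, then $\tau$, so that the terms not involving $\epsilon_{j-1}$ sum to at most $\epsilon_*/2$. Then $\epsilon_j\le\epsilon_*$ for all $j$.

*Step 7. Conclusion.* Let $h=\psi(o)$ on the top layer and $h=0$ elsewhere. The top layer contains at least half of the nodes. By Step 6 and Markov's inequality, at any fixed Poisson time after $(L+1)\tau$ we have $\beta\mathcal R\ge1/4$ with probability at least $0.98$.

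One unit of Poisson time corresponds to $V/n\le2C_2$ epochs. So this holds at the Poisson time corresponding to $Cs$ epochs, for a large constant $C$. The number of steps taken by then differs from $\lfloor Csn\rfloor$ by $o(n)$ in probability, and each step changes $\mathcal R$ by at most $2/V$. Thus the discrete algorithm satisfies $\beta\mathcal R>1/5$ with probability at least $0.98-o(1)$.

On this event, a prediction within $1/5$ of the risk has sign $\beta$. By Step 4, any prediction has sign $\beta$ with probability at most $1/2+o(1)$. The predictor therefore fails with probability at least $0.48-o(1)$ on average over the constructed distributions. Hence it fails with probability at least $1/3$ on one of them. ∎
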